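# Who Needs the Consensus Error? A Short Proof for Local SGD with Bounded Second-order Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patel, Islamov, Stich, Lucchi, Gorbunov and Wang recently showed that Local SGD benefits from bounded second-order heterogeneity on general convex objectives. Their proof couples a recursion for the average iterate with a second recursion for the consensus error. We give a short, self-contained proof that never estimates the consensus error. We shift each local iterate by an explicit sum and tilt each local objective by a linear function, so that Jensen's inequality applies across clients. The textbook inequality for one gradient step and a single induction then give the theorem. The assumptions, step-size and output are unchanged, and the constant drops from 18 to 9.

## 1 Introduction

When communication is expensive, machines that train a shared model must do most of their work alone. Consider $M$ machines solving

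$$
\min_{x\in\mathbb R^d}\Big\{F(x):=\frac1M\sum_{m=1}^M F_m(x)\Big\},
$$

where machine $m$ sees stochastic gradients of $F_m$ only. In **Local SGD**, each machine takes $K$ steps by itself, the models are averaged, and this is repeated for $R$ rounds. How similar must the objectives be for the local steps to help?

Classical answers assume that the local gradients are close to the global gradient everywhere [5, 6]. Patel et al. [2] conjectured that it suffices to have similar curvature and small local gradients at the optimum. The strongly convex case was settled in [3]. The general convex case is the main theorem of Patel et al. [1], and it is the subject of this paper.

The proof in [1] is organized around the *consensus error*, the mean squared distance from the local iterates to their average. This quantity feeds back into itself, because machines that have drifted apart evaluate their gradients at different points. It therefore needs a recursion of its own. We show that this part of the argument can be removed.

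### 1.1 Our Contributions

We reprove the main theorem of [1] (Section 3.1 there, with the full statement in its Appendix D) as Theorem 1. The whole proof is in Section 3.1 and imports no lemma about Local SGD.

The new step is to measure progress with one *shifted iterate* per machine. These iterates take gradient steps on tilted objectives that all have the same gradient at the next average iterate. For such objectives, the average of the local values is at least the global value, however far apart the machines are. We pay only for the size of the shift, which is an explicit sum of fewer than $K$ terms. Table 1 compares the two proofs.

| | Patel et al. [1] | This paper |
|---|---|---|
| One-step recursion | Quoted from [5, Lemma 7] | Proved from the definitions |
| Error term | Consensus error | An explicit sum |
| Bound on the error term | A second recursion, using co-coercivity, the variance argument of [6], a weighted Young inequality and unrolling | Cauchy–Schwarz and orthogonality of the noise |
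| Closing the argument | Three coupled maxima over time | Induction on one sequence |
| Constant | 18 | 9 |

*Table 1: Ingredients of the two proofs of Theorem 1.*

As a complement, the same one-step inequality shortens the proof of the single-machine-style bound of [1] (Theorem 2). That proof does use the consensus error.

### 1.2 Related work

The closest work is [1], which contains the only earlier proof of Theorem 1 that we know. It builds on the consensus-error analyses of [4, 5, 6]. We keep its step-size and one of its ideas: heterogeneity along the average trajectory is bounded by the distance to the optimum, which the analysis itself controls. The inequality behind this idea goes back to [2].

Our tools also have precedents. Virtual sequences come from perturbed iterate analysis and error feedback [7, 8], and Koloskova et al. [9, 10] restart them periodically. Mishchenko et al. [11] shift the optimum by partial sums of gradients to study random reshuffling. Mangold et al. [12] shift the local iterates of SCAFFOLD by accumulated control-variate errors.

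The linear tilt is the correction used by DANE [13] and SCAFFOLD [14]. The analyses in [15, 16] compare corrected local values with the global value at the averaged point. In those works the algorithm computes the correction at a past server iterate, so the comparison leaves an error. Our correction exists only in the proof. We can therefore anchor it at the *next* average iterate, where no such error arises.

## 2 Setting and Preliminaries

**Notation.** We write $\operatorname{avg}_m$ for $\frac1M\sum_{m=1}^M$ and $\lesssim$ for inequality up to a universal constant. Let $T:=KR$, and let $\delta(t):=K\lfloor t/K\rfloor$ be the start of the round containing time $t$.

### 2.1 Regularity Assumptions and the Algorithm

The setting is that of [1]. Fix $H,B>0$. Every $F_m$ is convex and $H$-smooth, meaning that $\varphi=F_m$ is differentiable and

$$
0\le \varphi(y)-\varphi(x)-\langle\nabla\varphi(x),y-x\rangle\le\frac H2\|y-x\|^2\qquad\text{for all }x,y. \tag{1}
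$$

This property is preserved by averaging and by adding linear functions.

Local SGD starts from $x_0^m=0$. At time $t$, machine $m$ draws an independent sample, obtains a stochastic gradient $\nabla F_m(x_t^m)+\xi_t^m$, and computes

$$
\tilde x_{t+1}^m:=x_t^m-\eta\big(\nabla F_m(x_t^m)+\xi_t^m\big),\qquad
x_{t+1}^m:=\begin{cases}\tilde x_{t+1}^m&\text{if }K\nmid t+1,\\ \operatorname{avg}_n\tilde x_{t+1}^n&\text{if }K\mid t+1.\end{cases}
$$

Let $\mathcal H_t$ be the $\sigma$-algebra generated by the samples drawn before time $t$. Given $\mathcal H_t$, the noises $\xi_t^1,\dots,\xi_t^M$ are independent, have mean zero, and satisfy $\mathbb E[\|\xi_t^m\|^2\mid\mathcal H_t]\le\sigma^2$. With $\bar x_t:=\operatorname{avg}_m x_t^m$ and $\bar\xi_t:=\operatorname{avg}_m\xi_t^m$, we have at every step

$$
\bar x_{t+1}=\bar x_t-\eta\operatorname{avg}_m\nabla F_m(x_t^m)-\eta\bar\xi_t,\qquad \mathbb E\|\bar\xi_t\|^2\le\frac{\sigma^2}M. \tag{2}
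$$

The output is $\hat x:=\frac1T\sum_{t=0}^{T-1}\bar x_t$. Gradients of smooth functions grow at most linearly, so the iterates have finite second moments and all expectations below are finite.

### 2.2 Data Heterogeneity Assumptions

Let $\Delta_m(x):=\nabla F_m(x)-\nabla F(x)$, so that $\operatorname{avg}_m\Delta_m(x)=0$.

**Assumption 1 (First-order heterogeneity at the optimum).** Some minimizer $x^\star$ of $F$ satisfies $\|x^\star\|\le B$ and $\operatorname{avg}_m\|\nabla F_m(x^\star)\|^2\le\zeta_\star^2$.

**Assumption 2 (Second-order heterogeneity).** For all $x,y$, we have $\operatorname{avg}_m\|\Delta_m(x)-\Delta_m(y)\|^2\le\tau^2\|x-y\|^2$.

As in [1], the class of problems satisfying all these conditions is $\mathcal P^{H,B,\sigma}_{\zeta_\star,\tau}$. Since $\Delta_m(x^\star)=\nabla F_m(x^\star)$, the inequality $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ gives

$$
\operatorname{avg}_m\|\Delta_m(x)\|^2\le2\zeta_\star^2+2\tau^2\|x-x^\star\|^2. \tag{3}
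$$

We write $D(t):=\mathbb E[F(\bar x_t)-F(x^\star)]\ge0$. Applying (1) to $F$ gives $D(0)\le HB^2/2$.

## 3 A Short Analysis of Local SGD for the Class $\mathcal P^{H,B,\sigma}_{\zeta_\star,\tau}$

### 3.1 Shifting the Iterates and Tilting the Objectives

**Step 1: One gradient step.** We start with a standard deterministic computation (compare [14, 17]). The step leaves from $y$, while the gradient is evaluated at $x$.

**Lemma 1.** *Let $\varphi$ satisfy (1), let $0<\eta\le\frac1{2H}$, and let $x,y,\xi,u\in\mathbb R^d$. Then $w:=y-\eta(\nabla\varphi(x)+\xi)$ satisfies*

$$
\|w-u\|^2+2\eta\big(\varphi(w)-\varphi(u)\big)\le\|y-u\|^2+2\eta H\|y-x\|^2-2\eta\langle\xi,w-u\rangle .
$$

*Proof.* Expand around $x$, using the upper bound in (1) for $\varphi(w)$ and the lower bound for $\varphi(u)$:

$$
\varphi(w)-\varphi(u)\le\langle\nabla\varphi(x),w-u\rangle+\tfrac H2\|w-x\|^2\le\langle\nabla\varphi(x),w-u\rangle+H\|w-y\|^2+H\|y-x\|^2 .
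$$

Multiply by $2\eta$, substitute $\eta\nabla\varphi(x)=y-w-\eta\xi$, and use $2\langle y-w,w-u\rangle=\|y-u\|^2-\|w-u\|^2-\|w-y\|^2$. The resulting coefficient of $\|w-y\|^2$ is $2\eta H-1\le0$. ∎

**Step 2: The shifted iterates.** We add back to each local iterate the heterogeneity and the individual noise of the current round:

$$
e_t^m:=\eta\sum_{s=\delta(t)}^{t-1}\big(\Delta_m(\bar x_{s+1})+\xi_s^m-\bar\xi_s\big),\qquad y_t^m:=x_t^m+e_t^m. \tag{4}
$$

Our potential is

$$
\Phi(t):=\mathbb E\operatorname{avg}_m\|y_t^m-x^\star\|^2 .
$$

Note that $\Phi(0)\le B^2$. The shifts average to zero, so $\operatorname{avg}_m y_t^m=\bar x_t$ and hence $\mathbb E\|\bar x_t-x^\star\|^2\le\Phi(t)$.

Fix $t<T$, and define the tilted objectives and their gradient steps by

$$
\varphi_m(x):=F_m(x)-\langle\Delta_m(\bar x_{t+1}),x\rangle,\qquad w^m:=y_t^m-\eta\big(\nabla\varphi_m(x_t^m)+\bar\xi_t\big).
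$$

By (2), $\operatorname{avg}_m w^m=\bar x_{t+1}$. If $K\nmid t+1$, adding the increments of $x_t^m$ and $e_t^m$ shows that $y_{t+1}^m=w^m$. If $K\mid t+1$, then $e_{t+1}^m=0$ and $y_{t+1}^m=\bar x_{t+1}=\operatorname{avg}_n w^n$. Since the squared norm is convex, in both cases

$$
\Phi(t+1)\le\mathbb E\operatorname{avg}_m\|w^m-x^\star\|^2. \tag{5}
$$

**Step 3: Jensen's inequality across clients.** The functions $\varphi_m$ satisfy (1) and average to $F$. They also all have the *same* gradient at $\bar x_{t+1}$, namely $\nabla F(\bar x_{t+1})$. The usual proof of Jensen's inequality therefore applies, although the functions differ:

$$
\operatorname{avg}_m\varphi_m(w^m)\ge\operatorname{avg}_m\Big[\varphi_m(\bar x_{t+1})+\langle\nabla F(\bar x_{t+1}),w^m-\bar x_{t+1}\rangle\Big]=F(\bar x_{t+1}). \tag{6}
$$

Let $\eta\le\frac1{2H}$ and apply Lemma 1 with $(\varphi,x,y,\xi,u)=(\varphi_m,x_t^m,y_t^m,\bar\xi_t,x^\star)$. We do this for each realization of the samples, so it does not matter that $\varphi_m$ depends on $\bar\xi_t$. Averaging over $m$ and using (6) gives

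$$
\operatorname{avg}_m\|w^m-x^\star\|^2+2\eta\big(F(\bar x_{t+1})-F(x^\star)\big)
\le\operatorname{avg}_m\Big[\|y_t^m-x^\star\|^2+2\eta H\|e_t^m\|^2\Big]-2\eta\langle\bar\xi_t,\bar x_{t+1}-x^\star\rangle .
$$

By (2), the vector $\bar x_{t+1}+\eta\bar\xi_t$ is $\mathcal H_t$-measurable. Hence $\mathbb E\langle\bar\xi_t,\bar x_{t+1}-x^\star\rangle=-\eta\,\mathbb E\|\bar\xi_t\|^2\ge-\eta\sigma^2/M$. Taking expectations and using (5), we get

$$
\Phi(t+1)+2\eta D(t+1)\le\Phi(t)+\frac{2\eta^2\sigma^2}M+2\eta H\,\mathbb E\operatorname{avg}_m\|e_t^m\|^2. \tag{7}
$$

**Step 4: One induction and the main theorem.** It remains to check that the last two terms of (7) are of order $B^2/T$.

**Theorem 1 (Main theorem of [1]).** *For a problem in $\mathcal P^{H,B,\sigma}_{\zeta_\star,\tau}$, run Local SGD with*

$$
\eta=\min\left\{\frac1{2H},\ \sqrt[3]{\frac1{24H\tau^2K^3R}},\ \sqrt{\frac{B^2M}{3\sigma^2KR}},\ \sqrt[3]{\frac{B^2}{12H\zeta_\star^2K^3R}},\ \sqrt[3]{\frac{B^2}{6H\sigma^2K^2R}}\right\},
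$$

*where an entry with zero denominator is omitted. Then*

$$
\mathbb E[F(\hat x)-F(x^\star)]\le9\left(\frac{HB^2}{KR}+\frac{(H\tau^2)^{1/3}B^2}{R^{2/3}}+\frac{\sigma B}{\sqrt{MKR}}+\frac{(H\zeta_\star^2B^4)^{1/3}}{R^{2/3}}+\frac{(H\sigma^2B^4)^{1/3}}{K^{1/3}R^{2/3}}\right).
$$

*Proof.* We show by induction that, for $0\le t\le T$,

$$
\Phi(t)+2\eta\sum_{s=1}^tD(s)\le\Big(1+\frac{4t}T\Big)B^2. \tag{8}
$$

This holds for $t=0$. Suppose it holds at all times up to some $t<T$. Then $\mathbb E\|\bar x_s-x^\star\|^2\le\Phi(s)\le5B^2$ for every $s\le t$.

The sum in (4) has fewer than $K$ terms and involves only these averages. We bound its heterogeneity part by Cauchy–Schwarz and (3). Its noise terms are martingale differences, hence orthogonal in $L^2$, and they satisfy $\operatorname{avg}_m\|\xi_s^m-\bar\xi_s\|^2\le\operatorname{avg}_m\|\xi_s^m\|^2$. Therefore

$$
\mathbb E\operatorname{avg}_m\|e_t^m\|^2\le2\eta^2K^2\big(2\zeta_\star^2+10\tau^2B^2\big)+2\eta^2K\sigma^2 .
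$$

By the choice of $\eta$, the last two terms of (7) add up to at most

$$
\frac{2\eta^2\sigma^2}M+8\eta^3HK^2\zeta_\star^2+40\eta^3HK^2\tau^2B^2+4\eta^3HK\sigma^2
\le\Big(\frac23+\frac8{12}+\frac{40}{24}+\frac46\Big)\frac{B^2}T\le\frac{4B^2}T .
$$

This proves (8) at time $t+1$.

Finally, $2\eta D(0)\le\eta HB^2\le B^2$. Convexity of $F$ and (8) give

$$
\mathbb E[F(\hat x)-F(x^\star)]\le\frac1T\sum_{t=0}^{T-1}D(t)\le\frac{B^2+5B^2}{2\eta T}=\frac{3B^2}{\eta T}.
$$

For the five possible values of $\eta$, the quantity $B^2/(\eta T)$ equals the corresponding term of the stated rate multiplied by $2$, $\sqrt[3]{24}$, $\sqrt3$, $\sqrt[3]{12}$ and $\sqrt[3]6$, respectively. Each factor is less than $3$. ∎

**Remark 1 (Why no second recursion appears).** The deviation $x_t^m-\bar x_t$ accumulates differences of gradients taken at *different* points, so its size depends on its own past. The shift $e_t^m$ accumulates differences of gradients taken at a *common* point, which (3) bounds directly. The remaining disagreement between machines stays inside $\Phi$, and (6) holds regardless of its size.

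**Remark 2 (Uniform first-order heterogeneity).** Heterogeneity enters the proof only through (3). If $\operatorname{avg}_m\|\Delta_m(x)\|^2\le\zeta^2$ for all $x$, then (3) holds with $\tau=0$ and $\zeta_\star=\zeta$. The same proof thus recovers the convex rate of [5, 6].

### 3.2 The Single-Machine Bound

Patel et al. [1] complement their main theorem with a bound that gives up the speed-up in $M$ but is sharper for small heterogeneity.

**Theorem 2 (Informal version of Theorem 3).** *For problems in $\mathcal P^{H,B,\sigma}_{\zeta_\star,\tau}$ and a suitable step-size,*

$$
\mathbb E[F(\hat x)-F(x^\star)]\lesssim\frac{HB^2}{KR}+\frac{\tau B^2}{\sqrt R}+\frac{\zeta_\star B}{\sqrt R}+\frac{\sigma B}{\sqrt{KR}}.
$$

Here we apply Lemma 1 with no shift and no tilt. Inequality (6) then acquires an error term, which we bound by the consensus error as in [1]. Appendix A gives the proof, which plays no role in Theorem 1.

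## 4 Discussion

The main guarantee for Local SGD under second-order heterogeneity can be proved without showing that the machines stay close to each other. It is enough to view them as running a drift-corrected method whose gradients are evaluated at slightly displaced points. This view also accounts for the speed-up in $M$, since every shifted iterate is driven by the averaged noise $\bar\xi_t$.

Two questions remain. We do not know whether another choice of shift proves Theorem 2 without a consensus estimate. It would also be interesting to adapt the argument to partial participation, where the shifts of the active machines no longer average to zero.

## Appendix A. Proof of the Single-Machine Bound

We use one textbook fact. A function satisfying (1) obeys $\langle\nabla\varphi(x)-\nabla\varphi(y),x-y\rangle\ge\frac1H\|\nabla\varphi(x)-\nabla\varphi(y)\|^2$ [18, Theorem 2.1.5]. Expanding a square shows that $G_m(x):=x-\eta\nabla F_m(x)$ is then $1$-Lipschitz for $\eta\le2/H$. The proof follows the outline of [1], with Lemma 1 replacing its Bregman-divergence decomposition. The constant in [1] is 13.

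**Theorem 3 (Full statement of Theorem 2).** *For a problem in $\mathcal P^{H,B,\sigma}_{\zeta_\star,\tau}$, run Local SGD with*

$$
\eta=\min\left\{\frac1{4H},\ \frac1{10\tau K\sqrt R},\ \frac B{10\zeta_\star K\sqrt R},\ \frac B{10\sigma\sqrt{KR}}\right\}.
$$

*Then*

$$
\mathbb E[F(\hat x)-F(x^\star)]\le10\left(\frac{HB^2}{KR}+\frac{\tau B^2}{\sqrt R}+\frac{\zeta_\star B}{\sqrt R}+\frac{\sigma B}{\sqrt{KR}}\right).
$$

*Proof.* Let $\Psi(t):=\mathbb E\operatorname{avg}_m\|x_t^m-x^\star\|^2$, $\Psi_{\max}:=\max_{0\le t\le T}\Psi(t)$ and $\nu:=(2\zeta_\star^2+2\tau^2\Psi_{\max})^{1/2}$. By (3), $\mathbb E\operatorname{avg}_m\|\Delta_m(\bar x_t)\|^2\le\nu^2$ for all $t\le T$.

Define $c_t:=(\mathbb E\operatorname{avg}_m\|x_t^m-\bar x_t\|^2)^{1/2}$, and define $\tilde c_t$ likewise with $\tilde x_t^m$ in place of $x_t^m$. Then $c_t\le\tilde c_t$ for $t\ge1$. We have

$$
\tilde x_{t+1}^m-\big(\bar x_t-\eta\nabla F(\bar x_t)\big)=G_m(x_t^m)-G_m(\bar x_t)-\eta\Delta_m(\bar x_t)-\eta\xi_t^m .
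$$

As in [6], we use that the mean of a set of points minimizes the mean squared distance to them. Conditioning on $\mathcal H_t$ and applying the triangle inequality in $L^2$ gives

$$
\tilde c_{t+1}^2\le(c_t+\eta\nu)^2+\eta^2\sigma^2 .
$$

So $c_t\le\eta(k\nu+\sqrt k\,\sigma)$ implies $\tilde c_{t+1}\le\eta((k+1)\nu+\sqrt{k+1}\,\sigma)$. Each round starts with $c_t=0$, hence $\tilde c_{t+1}\le\eta(K\nu+\sqrt K\sigma)$ for all $t<T$.

In place of (6), convexity now gives

$$
\operatorname{avg}_mF_m(\tilde x_{t+1}^m)\ge F(\bar x_{t+1})+\operatorname{avg}_m\langle\Delta_m(\bar x_{t+1}),\tilde x_{t+1}^m-\bar x_{t+1}\rangle .
$$

By Cauchy–Schwarz, the last term has expectation at least $-\nu\tilde c_{t+1}$. Apply Lemma 1 with $(\varphi,x,y,\xi,u)=(F_m,x_t^m,x_t^m,\xi_t^m,x^\star)$, average over $m$, and treat the noise as in Step 3. Using $2\sqrt K\nu\sigma\le K\nu^2+\sigma^2$, we obtain

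$$
\Psi(t+1)+2\eta D(t+1)\le\Psi(t)+2\eta^2\sigma^2+2\eta\nu\tilde c_{t+1}\le\Psi(t)+3\eta^2(K\nu^2+\sigma^2).
$$

Summing and inserting the step-size gives, for every $t\le T$,

$$
\Psi(t)+2\eta\sum_{s=1}^tD(s)\le1.09B^2+0.06\,\Psi_{\max}.
$$

Maximizing over $t$ shows that $\Psi_{\max}\le2B^2$. Since $2\eta D(0)\le B^2/4$, it follows that $2\eta\sum_{t=0}^{T-1}D(t)\le2B^2$. By convexity, $\mathbb E[F(\hat x)-F(x^\star)]\le B^2/(\eta T)$, and substituting $\eta$ gives the claim. ∎

## References

[1] K. K. Patel, R. Islamov, S. U. Stich, A. Lucchi, E. Gorbunov, and L. Wang. What's in a smoothness constant? Tighter rates for Local SGD with bounded second-order heterogeneity. arXiv:2607.14731, 2026.

[2] K. K. Patel, M. Glasgow, A. Zindari, L. Wang, S. U. Stich, Z. Cheng, N. Joshi, and N. Srebro. The limits and potentials of Local SGD for distributed heterogeneous learning with intermittent communication. *COLT*, 2024.

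[3] K. K. Patel et al. Revisiting consensus error: A fine-grained analysis of Local SGD under second-order data heterogeneity. *NeurIPS*, 2025.

[4] S. U. Stich. Local SGD converges fast and communicates little. *ICLR*, 2019.

[5] B. Woodworth, K. K. Patel, and N. Srebro. Minibatch vs Local SGD for heterogeneous distributed learning. *NeurIPS*, 2020.

[6] R. Luo, S. U. Stich, S. Horváth, and M. Takáč. Revisiting LocalSGD and SCAFFOLD: Improved rates and missing analysis. *AISTATS*, 2025.

[7] H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, and M. I. Jordan. Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM Journal on Optimization*, 2017.

[8] S. U. Stich and S. P. Karimireddy. The error-feedback framework: Better rates for SGD with delayed gradients and compressed communication. arXiv:1909.05350, 2019.

[9] A. Koloskova et al. Gradient descent with linearly correlated noise: Theory and applications to differential privacy. arXiv:2302.01463, 2023.

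[10] A. Koloskova, N. Doikov, S. U. Stich, and M. Jaggi. On convergence of incremental gradient for non-convex smooth functions. arXiv:2305.19259, 2023.

[11] K. Mishchenko, A. Khaled, and P. Richtárik. Random reshuffling: Simple analysis with vast improvements. *NeurIPS*, 2020.

[12] P. Mangold, A. Durmus, A. Dieuleveut, and E. Moulines. Scaffold with stochastic gradients: New analysis with linear speed-up. *ICML*, 2025.

[13] O. Shamir, N. Srebro, and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014.

[14] S. P. Karimireddy, S. Kale, M. Mohri, S. J. Reddi, S. U. Stich, and A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*, 2020.

[15] X. Jiang, A. Rodomanov, and S. U. Stich. Federated optimization with doubly regularized drift correction. *ICML*, 2024.

[16] Z. Tovmasyan, S. Hanzely, E. Shulgin, P. Richtárik, and S. U. Stich. SCAFFOLD under Hessian similarity: Sharp convergence rates. arXiv:2610.35663, 2026.

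[17] G. Lan. An optimal method for stochastic composite optimization. *Mathematical Programming*, 2012.

[18] Y. Nesterov. *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer, 2004.
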